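\documentclass[11pt]{article}
\usepackage[onehalfspacing]{setspace}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A short proof of the conservativeness of the grouped, selectively weighted FDR procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The procedure ``sGBH'' of Chen and Sarkar selects groups of hypotheses, weights their p-values by the groupwise proportions of true nulls, and applies the Benjamini--Hochberg procedure. We give a short, self-contained proof of their theorems on the false discovery rate (FDR) of its oracle and plug-in versions. Positive regression dependence is reduced to independence, after which one elementary inequality suffices. The plug-in theorem is proved with the meanings that its authors use: its finite-sample bound holds for some constant, and a consistent estimator equals its target with probability tending to one. An example shows that it becomes false if either ``every constant'' or convergence in probability is substituted.
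\end{abstract}

\section{Introduction}

When hypotheses come in groups with different proportions of true nulls, the procedure ``BH'' of \citet{BH95} can be made more powerful by weighting p-values groupwise, as in the ``GBH'' procedures of \citet{HZZ10} and \citet{NS18}. The procedure ``sGBH'' of \citet{CS19} first selects groups and then weights and tests only within them. Theorem 1 of that article shows that the oracle sGBH agrees with the oracle GBH and is conservative under positive regression dependence (PRDS). Theorem 2, its main result, builds on this to bound the FDR of the plug-in adaptive sGBH.

The original proofs compare the order statistics of two sets of weighted p-values, expand the FDR over groups, hypotheses and numbers of rejections, and import the PRDS bound from \citet{HZZ10} and \citet{BR08}. The shortest earlier proof of such a PRDS bound that we know is that of \citet{FDR09}, as presented by \citet{W22}. Starting from PRDS as assumed here, it needs three steps: pass from conditioning on $p_i=t$ to conditioning on $p_i\le t$ \citep[Proposition 3.6]{BR08}, split the FDR according to the number of rejections, and compare neighbouring terms to obtain a telescoping sum.

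\subsection{Main contribution}

We prove both theorems without any of these steps and without quoting an FDR bound. Two observations are used. Firstly, under PRDS the number of rejections can be represented as a non-increasing function of a given null p-value and an independent random variable, exactly as under independence. So the easy argument for independence \citep[Lemma 3.2(i)]{BR08} covers both cases. The representation is the standard conditional quantile construction, although we have not seen it used for this purpose. Secondly, the weights of different groups interact only through one number, the true or estimated number of false nulls. This makes the two oracles identical by inspection. Once that number is replaced by a constant, the oracle and plug-in procedures are handled by the same computation.

Separately from the proof, we show that two stronger readings of the plug-in theorem are false, and give a bound that does hold under them.

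\subsection{Organization of article}

Section~\ref{secOracle} sets up notation and states the oracle theorem. Section~\ref{secPlug} states the plug-in theorem and examines its scope, and Section~\ref{secDis} is a discussion. Appendix~\ref{appA} contains the entire proof of the two theorems. Appendix~\ref{appB} proves the results on scope, on which the theorems do not depend.

\section{Grouped testing and the oracle sGBH}\label{secOracle}

Let $H_1,\ldots,H_m$ be null hypotheses with p-values $\mathbf p=(p_1,\ldots,p_m)$, let $I_0$ index the true nulls, and fix $\alpha\in(0,1)$. As in \citet{CS19}, all p-values are positive almost surely, and $\Pr(p_i\le t)\le t$ for $i\in I_0$ and $t\ge0$. Write $\mathbf p_{0,i}$ for $\mathbf p$ with $p_i$ replaced by $0$. A procedure with $R$ rejections, $V$ of them false, has FDR $\mathbb E[V/R]$, where $0/0=0$. The p-values are ``PRDS'' \citep{BY01} if $t\mapsto\Pr(\mathbf p\in D\mid p_i=t)$ is non-decreasing for each $i\in I_0$ and each measurable non-decreasing set $D\subseteq[0,1]^m$.

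The indices are partitioned into groups $G_1,\ldots,G_l$, where $G_j$ has size $n_j$ and proportion of true nulls $\pi_{j0}$. In a ``sparse configuration'' the set of interesting groups is $S=\{j:\pi_{j0}<1\}$, and the configuration is ``nontrivial'' if $S\ne\varnothing$. Put $m_T=\sum_{j\in T}n_j$ for a set $T$ of groups. The number $m_1$ of false nulls and the proportion $\tilde\pi_0$ of true nulls within $S$ satisfy
\[
m_1=\sum\nolimits_{j\in S}n_j(1-\pi_{j0})=m_S(1-\tilde\pi_0).
\]

Given $T$ and numbers $x_j\in[0,1]$, let $\bar x=m_T^{-1}\sum_{j\in T}n_jx_j$, with $\bar x=1$ if $T=\varnothing$. Consider the procedure that rejects nothing if $\bar x=1$, and otherwise applies BH at level $\alpha$ to the $m_T$ weighted p-values
\begin{equation}\label{eqWeighted}
p_i\,\frac{x_j(1-\bar x)}{1-x_j},\qquad i\in G_j,\ j\in T,
\end{equation}
accepting all other hypotheses. With $x_j=\pi_{j0}$, this is the oracle GBH if $T=\{1,\ldots,l\}$ and the oracle sGBH if $T=S$.

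\subsection{BH in terms of slopes}

Given ``slopes'' $w_1,\ldots,w_m\in[0,\infty]$, call a set $B$ of indices ``feasible'' if $p_i\le|B|w_i$ for all $i\in B$. A union of feasible sets is feasible, so there is a largest one. Let $\mathrm{BH}(\mathbf w)$ be the procedure that rejects it. This is the description of step-up procedures in \citet[Definition 3.1]{BR08}. Indeed, the $r$th smallest of $n$ numbers is at most $r\alpha/n$ exactly when some $r$ of them are, so ordinary BH on $n$ numbers has all slopes equal to $\alpha/n$. Hence BH applied to (\ref{eqWeighted}) has slope $0$ outside the groups in $T$, and slope
\begin{equation}\label{eqSlope}
w_i=\frac{\alpha}{N}\Big(\frac1{x_j}-1\Big)\quad\text{for } i\in G_j,\ j\in T,
\end{equation}
where $N=m_T(1-\bar x)=\sum_{j\in T}n_j(1-x_j)$.

\begin{lemma}\label{lem}
Let each slope $w_i$ be a measurable, coordinatewise non-increasing function of $\mathbf p$. If the p-values are independent, or if they are PRDS and the slopes are constant, then the FDR of $\mathrm{BH}(\mathbf w)$ is at most $\sum_{i\in I_0}\mathbb E[w_i(\mathbf p_{0,i})]$.
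\end{lemma}

The statement is known; see \citet[Theorem 4.1]{BR08} for constant slopes, and \citet{BR09} and \citet[Theorem 1]{BN25} for data-dependent ones. We prove the two cases together in Appendix~\ref{appA}.

\subsection{The oracle sGBH and its conservativeness}

\begin{theorem}[Theorem 1 of \citealp{CS19}]\label{thmOracle}
Under any sparse configuration, the oracle sGBH and the oracle GBH reject the same hypotheses. If the p-values are PRDS, their FDR is at most $\alpha$.
\end{theorem}

\section{The plug-in adaptive sGBH}\label{secPlug}

Let $\hat S$ be any estimate of $S$, and let $\hat\pi_{j0}$ be an estimate of $\pi_{j0}$ from the p-values in $G_j$. Estimates of proportions lie in $[0,1]$, as is needed for the weights to be non-negative. The ``plug-in adaptive sGBH'' takes $T=\hat S$ and $x_j=\hat\pi_{j0}$ in (\ref{eqWeighted}). Denote its $\bar x$ by $\hat\pi_{0,\hat S}$ and its FDR by $\hat\alpha_m$.

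\begin{definition}\label{def}
The estimator $\hat\pi_{j0}$ is ``monotone'' if lowering a p-value never raises it, and ``reciprocally conservative'' if $\mathbb E[1/\hat\pi_{j0}(\mathbf p_{0,i})]\le1/\pi_{j0}$ for each $i\in G_j\cap I_0$. An estimator is ``exactly consistent'' if it equals its target with probability tending to $1$ as $m\to\infty$.
\end{definition}

These are the properties that \citet{CS19} use, and two have been renamed to avoid confusion. They call a monotone estimator ``non-increasing'', but the inequality $\hat\pi_{j0}(\mathbf p_{0,i})\le\hat\pi_{j0}(\mathbf p)$ that they deduce, and their example of Storey's estimator, fix the direction as above.\footnote{In the opposite direction, claim (ii) below is false. Take two groups of equal size with $\pi_{10}=\pi_{20}=1/2$, $\hat S=S$, $\hat\pi_{10}=\mathbf 1\{\min_{i\in G_1}p_i=0\}$ and $\hat\pi_{20}=1$. Both estimators are reciprocally conservative and $\hat\pi_{0,\hat S}=\tilde\pi_0$ almost surely, yet the rejected set is $G_1$ and the FDR is $1/2$.} They call an exactly consistent estimator ``consistent''; this meaning is written out in Parts I and II of the proof of their Theorem 2.

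For $c\in[0,1)$, set
\[
\beta(c)=\frac{\alpha}{m_S(1-c)}\sum\nolimits_{j\in S}n_j(1-\pi_{j0})=\alpha\,\frac{1-\tilde\pi_0}{1-c}.
\]

\begin{theorem}[Theorem 2 of \citealp{CS19}]\label{thmPlug}
Let the configuration be sparse and nontrivial. In (i) and (ii), let the p-values be independent and each $\hat\pi_{j0}$, $j\in S$, be monotone and reciprocally conservative.
\begin{enumerate}
\item[(i)] If $\Pr(\hat\pi_{0,\hat S}<1)>0$, there is a constant $c\in[0,1)$ with $\Pr(\hat\pi_{0,\hat S}\le c)>0$ and
\begin{equation}\label{eqCS}
\hat\alpha_m\le\beta(c)+\Pr(\hat S\ne S)+\Pr(\hat\pi_{0,\hat S}>c).
\end{equation}
\item[(ii)] If $\hat S$ and $\hat\pi_{0,\hat S}$ are exactly consistent for $S$ and $\tilde\pi_0$, then $\limsup_{m\to\infty}\hat\alpha_m\le\alpha$.
\item[(iii)] If the p-values are PRDS, $\hat S$ is exactly consistent, and $\Pr(\hat\pi_{j0}=\pi_{j0}\text{ for all }j\in\hat S)\to1$, then $\limsup_{m\to\infty}\hat\alpha_m\le\alpha$.
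\end{enumerate}
\end{theorem}

The configuration, including the number of groups, may vary with $m$. The original assumption that $\tilde\pi_0<1$ uniformly in $m$ is not needed.

\subsection{The scope of Theorem \ref{thmPlug}}

Claim (i) is weak as stated, since $\beta(c)>1$ for $c$ near $1$, and exact consistency is a strong requirement. One would like (\ref{eqCS}) for every $c$ with $\Pr(\hat\pi_{0,\hat S}\le c)>0$, as the original argument suggests, and one would like (ii) and (iii) under convergence in probability. None of these three statements is true.

\begin{proposition}\label{propCounter}
Let $K\ge2$ be an integer with $(K+1)\alpha<1$. There is a sequence of configurations with $\hat S=S=\{1,2\}$, $\pi_{10}=\pi_{20}=1/2$, independent p-values, uniform null p-values, and monotone, reciprocally conservative estimators $\hat\pi_{j0}$ converging in probability to $\pi_{j0}$, for which
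\[
\liminf_{m\to\infty}\hat\alpha_m\ge\alpha\{1-(K+1)\alpha\}\sum\nolimits_{r=1}^K r^{-1}.
\]
\end{proposition}

For $\alpha=0.05$ and $K=5$ the lower bound exceeds $0.079$, whereas the right side of (\ref{eqCS}) at $c=0.6$ tends to $0.0625$. The cause is that raising a p-value in one group can lower $N$ in (\ref{eqSlope}), and so raise the slopes of the other groups. The number of rejections can then increase with a null p-value. The conditional expectation bound in Part I of the original proof does not allow for this.

What does hold for a prescribed $c$ is the following.

\begin{proposition}\label{propLog}
Let the configuration be sparse and nontrivial, the p-values independent, and each $\hat\pi_{j0}$, $j\in S$, monotone and reciprocally conservative. For every $c\in[0,1)$ with $\beta(c)\le1$,
\begin{equation}\label{eqLog}
\hat\alpha_m\le\beta(c)\{1-\log\beta(c)\}+\Pr(\hat S\ne S)+\Pr(\hat\pi_{0,\hat S}>c).
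\end{equation}
If $|S|=1$, then (\ref{eqCS}) itself holds for every $c\in[0,1)$.
\end{proposition}

Suppose further that $\sup_m\tilde\pi_0<1$, $\Pr(\hat S=S)\to1$, and $\hat\pi_{0,\hat S}-\tilde\pi_0\to0$ in probability. Taking $c=\tilde\pi_0+\varepsilon(1-\tilde\pi_0)$ and letting $\varepsilon\downarrow0$ gives $\limsup\hat\alpha_m\le\alpha\{1+\log(1/\alpha)\}$, and $\limsup\hat\alpha_m\le\alpha$ if $|S|=1$. By Proposition~\ref{propCounter} with $K=\lfloor1/\{\alpha\log(1/\alpha)\}\rfloor$, the first bound is sharp up to a factor tending to $1$ as $\alpha\downarrow0$.

Both propositions draw on \citet{Su18}. The bound (\ref{eqLog}) adapts his FDR-linking argument. The example makes sGBH imitate a procedure described in his Section 2.1, which rejects the smallest null p-value together with just enough false nulls.

\section{Discussion}\label{secDis}

The guarantees for sGBH follow from the slope formula (\ref{eqSlope}) and one inequality for a monotone function of a single p-value. Two limitations should be noted. Firstly, our reduction uses PRDS in its original form, which is the form assumed by \citet{CS19}. The telescoping proof also covers the weaker form that conditions on $p_i\le t$. Secondly, the estimators in Proposition~\ref{propCounter} are built for the purpose. The example does not decide whether the plug-in adaptive sGBH is asymptotically conservative with the particular estimators used in practice.

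\appendix

\section{Proofs of the conservativeness of sGBH}\label{appA}

\subsection{Proof of Lemma \ref{lem}}

Lowering p-values keeps a feasible set feasible, so $R$ is non-increasing in $\mathbf p$. Fix $i\in I_0$ and let $W=w_i(\mathbf p_{0,i})$, which we may assume is finite almost surely. Since $H_i$ is rejected only if $p_i\le WR$, it suffices to show
\begin{equation}\label{eqOne}
\mathbb E\big[\mathbf 1\{p_i\le WR\}/R\big]\le\mathbb E[W].
\end{equation}

\textbf{Step 1.} We may assume that $R=f(p_i,Z)$, where $f$ is non-increasing in its first argument, $Z$ is independent of $p_i$, and $W$ is a function of $Z$. Under independence, let $Z$ be the other p-values. Under PRDS, $W$ is constant and $g_r(u)=\Pr(R\ge r\mid p_i=u)$ is non-increasing in $u$. Let $Z$ be an independent uniform variable on $(0,1)$ and $f(u,z)=\max\{r:z\le g_r(u)\}$. Then $\Pr(f(u,Z)\ge r)=g_r(u)$, so $(p_i,f(p_i,Z))$ has the same law as $(p_i,R)$.

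\textbf{Step 2.} Condition on $Z$ and drop it from the notation. Let $A=\{u\in(0,1]:u\le Wf(u)\}$ and $a=\Pr(p_i\in A)$. For $u,v\in A$,
\[
v\le\max(u,v)\le Wf(\max(u,v))\le Wf(u).
\]
So $a\le\Pr(p_i\le Wf(u))\le Wf(u)$ for each $u\in A$. If $a>0$, the integrand in (\ref{eqOne}) is therefore at most $W/a$ on an event of probability $a$, and it vanishes elsewhere. Its conditional mean is at most $W$, as it also is if $a=0$. This proves (\ref{eqOne}).

\subsection{Proof of Theorem \ref{thmOracle}}

If $S=\varnothing$, neither oracle rejects anything. Otherwise both have $N=m_1$ in (\ref{eqSlope}) and slope $0$ outside the groups in $S$, so they are the same procedure. Group $G_j$ contains $n_j\pi_{j0}$ true nulls, whence
\begin{equation}\label{eqBudget}
\sum_{j\in S}\ \sum_{i\in G_j\cap I_0}\Big(\frac1{\pi_{j0}}-1\Big)\le\sum_{j\in S}n_j(1-\pi_{j0})=m_1.
\end{equation}
By Lemma~\ref{lem}, the FDR under PRDS is at most $\alpha m_1/N=\alpha$.

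\subsection{Proof of Theorem \ref{thmPlug}}

For $c\in[0,1)$, let $\mathbf w^c$ be the slopes (\ref{eqSlope}) with $T=S$, $x_j=\hat\pi_{j0}$, and $N$ replaced by the constant $m_S(1-c)$. Under the assumptions for (i) and (ii), these slopes are non-increasing in $\mathbf p$, and reciprocal conservativeness and (\ref{eqBudget}) give
\begin{equation}\label{eqFrozen}
\sum\nolimits_{i\in I_0}\mathbb E[w^c_i(\mathbf p_{0,i})]\le\frac{\alpha m_1}{m_S(1-c)}=\beta(c).
\end{equation}
The plug-in adaptive sGBH equals $\mathrm{BH}(\mathbf w^c)$ whenever $\hat S=S$ and $\hat\pi_{0,\hat S}=c$. Since $V/R\le1$, Lemma~\ref{lem} yields
\[
\hat\alpha_m\le\beta(c)+\Pr(\hat S\ne S)+\Pr(\hat\pi_{0,\hat S}\ne c).
\]
Taking $c=\tilde\pi_0$, for which $\beta(c)=\alpha$, proves (ii).

In (iii), the procedure equals the oracle sGBH with probability tending to $1$, so $\hat\alpha_m\le\alpha+o(1)$ by Theorem~\ref{thmOracle}.

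Finally, as $c\uparrow1$ we have $\Pr(\hat\pi_{0,\hat S}\le c)\to\Pr(\hat\pi_{0,\hat S}<1)$ and $\beta(c)\to\infty$. So every $c$ close enough to $1$ satisfies (i).

\section{Proofs on the scope of Theorem \ref{thmPlug}}\label{appB}

When only true nulls can be rejected, the FDR is the probability of making a rejection. Both proofs apply Lemma~\ref{lem} in this form.

\subsection{Proof of Proposition \ref{propCounter}}

\textbf{Step 1: the configuration.} For $n>2K$, let $G_1$ contain $n$ true and $n$ false nulls, and $G_2$ contain $K$ true and $K$ false nulls, so that $m<3n$. The null p-values are independent and uniform. With $M=\min_{i\in G_1}p_i$, set
\[
\hat S=\{1,2\},\qquad \hat\pi_{10}=(1+M)/2,\qquad \hat\pi_{20}=1/2.
\]
These estimators are monotone and converge in probability to $1/2$. They are reciprocally conservative because they are at least $1/2$.

By (\ref{eqSlope}), the slope is $s(M)=\alpha/\{n(1-M)+K\}$ in $G_2$ and $s(M)(1-M)/(1+M)$ in $G_1$. The function $s$ is strictly increasing. When $M\le K/n$, both slopes lie in $[h,\alpha/n]$, where $h=\alpha(n-K)/(n+K)^2$. Give $K-1$ false nulls in $G_2$ the constant p-values
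\[
q_k=k\,s((k-1)h),\qquad k=2,\ldots,K,
\]
which increase with $k$, and give all other false nulls the p-value $3\alpha$.

\textbf{Step 2: events with one false rejection.} For $i\in G_1\cap I_0$ and $1\le r\le K$, let $E_{i,r}$ be the event that $(r-1)h<p_i<rh$ and that, for each integer $t\ge1$, fewer than $t$ of the other null p-values are at most $t(K+1)\alpha/n$. The latter condition says that BH with slope $(K+1)\alpha/n$ on those nulls rejects nothing. By independence and Lemma~\ref{lem},
\[
\Pr(E_{i,r})\ge h\{1-(n+K)(K+1)\alpha/n\}.
\]
On $E_{i,r}$, the unique smallest p-value in $G_1$ is $p_i=M<K/n$. In particular, these events are disjoint.

We claim that $R=r$ and $V=1$ on $E_{i,r}$. The $r$ hypotheses with p-values $p_i,q_2,\ldots,q_r$ form a feasible set, because $p_i<rh$ and, for $r\ge2$, $q_r\le r\,s(M)$. Suppose a feasible set had size $k>r$. Its p-values would be at most $k\alpha/n<3\alpha$. If $k\le K$, it would contain no other true null, and since $q_k>k\,s(M)$, its p-values would be among $p_i,q_2,\ldots,q_{k-1}$. If $k=K+t$ with $t\ge1$, then $k\le t(K+1)$, so it would contain at most $t-1$ p-values besides $p_i,q_2,\ldots,q_K$. In both cases it would have at most $k-1$ members, a contradiction.

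Therefore
\[
\hat\alpha_m\ge\sum_{i,r}\frac{\Pr(E_{i,r})}{r}\ge nh\{1-(n+K)(K+1)\alpha/n\}\sum_{r=1}^K\frac1r,
\]
and $nh\to\alpha$ completes the proof.

\subsection{Proof of Proposition \ref{propLog}}

On $E=\{\hat S=S,\ \hat\pi_{0,\hat S}\le c\}$, the slopes of the plug-in adaptive sGBH are at most $\mathbf w^c$. If also $V/R>t$ for some $t\in(0,1)$, then its $V\ge1$ rejected true nulls satisfy $p_i\le Rw_i^c\le Vw_i^c/t$. So BH with slopes $w_i^c/t$ on $I_0$ and $0$ elsewhere makes a rejection. By Lemma~\ref{lem} and (\ref{eqFrozen}), this has probability at most $\beta(c)/t$. Hence
\[
\mathbb E[(V/R)\mathbf 1_E]\le\int_0^1\min\{1,\beta(c)/t\}\,dt=\beta(c)\{1-\log\beta(c)\},
\]
which gives (\ref{eqLog}).

If $S=\{j\}$, then on $E$ the procedure has slope $\alpha\mathbf 1\{\hat\pi_{j0}\le c\}/(n_j\hat\pi_{j0})$ in $G_j$ and $0$ elsewhere. These slopes are non-increasing in $\mathbf p$ and at most $\mathbf w^c$ everywhere. Lemma~\ref{lem} and (\ref{eqFrozen}) give $\mathbb E[(V/R)\mathbf 1_E]\le\beta(c)$, and (\ref{eqCS}) follows.

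\end{document}
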